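# The Capacity of Symmetric Private Information Retrieval under Arbitrary Collusion and Eavesdropping Patterns with $u$ Unresponsive and $b$ Byzantine Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-round, zero-error symmetric private information retrieval (SPIR) from replicated servers. The collusion and eavesdropping patterns are arbitrary, any $u$ servers may stay silent, and any $b$ servers may answer incorrectly. With sufficient common randomness, the capacity is $1-1/F^*$. Here $F^*$ is the value of a linear program whose constraints are the collusion and eavesdropping sets, each enlarged by $u+2b$ servers. The case $u=b=0$ is the theorem of Cheng, Liu and Kang. More generally, the formula holds whenever the failure pattern, or the union of the collusion and eavesdropping patterns, is a representable matroid. Every failure pattern that is not a matroid yields a counterexample after servers are added. For threshold collusion and eavesdropping with arbitrary failure patterns, we find the capacity for every amount of common randomness. For all patterns, we prove that SPIR with unrestricted upload is equivalent to secret sharing, without assuming linearity.

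## I. Introduction

A user who reads a record from a distributed database may wish to hide which record it is. The owner may wish to hide the other records from the user, and all records from outsiders. Retrieval should also survive the ordinary faults of a network, in which some servers do not reply and others reply wrongly.

Private information retrieval (PIR) was introduced in [1], and its capacity was found in [2]. Symmetric PIR (SPIR) [3] also protects the database. With $N$ servers its capacity is $1-1/N$, provided the servers share enough randomness [4]. Wang and Skoglund [5] obtained the capacity $1-\max(T,E)/N$ when any $T$ servers collude and any $E$ are tapped. They also obtained $1-(T+2b)/N$ when any $T$ collude and any $b$ are Byzantine. Schemes and bounds that include unresponsive servers appear in [6]–[8] and, for linear PIR from coded storage, in [9]. The explicit capacities in these works are for threshold patterns.

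Real servers are rarely interchangeable, which motivated the arbitrary collusion patterns of [10], [11]. Cheng, Liu and Kang [12] treated SPIR under an arbitrary collusion pattern and an arbitrary eavesdropping pattern, with no failures. If the common randomness is $\rho$ times the message size, they proved that

$$
C_\rho=\begin{cases}1-1/F,&\rho\ge 1/(F-1),\\ 0,&\text{otherwise,}\end{cases}\tag{1}
$$

where $F$ is the fractional packing number of the union of the two patterns.

The closest work that combines arbitrary patterns with failures is by Song and Hayashi [8]. They showed that every SPIR scheme gives a secret sharing scheme, and that every *linear* secret sharing scheme gives an SPIR scheme. They evaluated the capacity for thresholds. Their explicit bound is the case of (LP2) below in which all answers have the same size.

In this paper we extend (1) to unresponsive and Byzantine servers, for one-round schemes with zero error.

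1. For arbitrary collusion and eavesdropping patterns, we find the capacity with any $u$ unresponsive and any $b$ Byzantine servers, given enough common randomness. The formula holds whenever the failure pattern or the joint pattern, both defined in Section II, is a representable matroid (Theorem 1).
2. For a threshold joint pattern and an arbitrary failure pattern, we find the capacity for every $\rho$. Unlike (1), it can increase continuously with $\rho$ (Theorem 4).
3. Every failure pattern that is not a matroid violates the formula, for some collusion pattern, after a fixed enlargement of the system (Theorem 5).
4. For all patterns, SPIR with unrestricted upload is equivalent to secret sharing. This removes the linearity assumption from [8] in the case of perfect security (Theorem 6).

The scheme of [12] spreads one MDS code over the servers. With failures, this can lose an unbounded factor (Remark 2). We instead cut the answers into layers, protect each layer separately, and spread the message over all layers.

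The analysis uses the greedy property of matroids [13]. Related layerings of unequal loads appear for threshold privacy in [14], [15]. The step from a linear code to an SPIR scheme is that of [8]. Theorem 5 is in the spirit of the link between ideal secret sharing and matroids [16]. The shuffled tables in Theorem 6 resemble the one-time truth tables of [17].

## II. System Model

For $X\subseteq[N]=\{1,\dots,N\}$, write $\bar X=[N]\setminus X$, $d(X)=\sum_{n\in X}d_n$ and $A_X=(A_n)_{n\in X}$. A *pattern* is a nonempty family of sets of servers that is closed under taking subsets. In examples we list only its maximal sets.

Four patterns are given: collusion $\mathcal P_c$, eavesdropping $\mathcal P_e$, unresponsive $\mathcal P_u$ and Byzantine $\mathcal P_b$. Every singleton belongs to $\mathcal P_c$.

Each server stores $W=(W_1,\dots,W_K)$, where $K\ge2$. The messages are independent and uniform on a finite alphabet $\mathcal W$, and $L=\log|\mathcal W|>0$. The servers share a seed $S$ that is uniform on a finite set $\mathcal S$ and independent of $W$. A scheme may choose its alphabets. In linear schemes $\mathcal W=\mathbb F_q^L$ and logarithms are to base $q$.

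To retrieve $W_\theta$, the user draws finite-valued queries $Q=(Q_1,\dots,Q_N)$, independently of $(W,S)$. The prescribed answer of server $n$ is $A_n=f_n(Q_n,W,S)\in\mathcal A_n$. For every $\theta$ we require the following.

1. **Correctness.** Let $U\in\mathcal P_u$ and $B\in\mathcal P_b$. Suppose the answers in $U$ are erased and those in $B\setminus U$ are replaced by arbitrary values. The user, who sees $U$ but not $B$, recovers $W_\theta$ without error.
2. **Database privacy against the user.** $I\big((W_k)_{k\ne\theta};Q,A_{[N]}\big)=0$.
3. **User privacy.** For $J\in\mathcal P_c$, the law of $Q_J$ does not depend on $\theta$. Equivalently, the law of $(Q_J,A_J,W,S)$ does not.
4. **Database privacy against the eavesdropper.** $I(W;Q_J,A_J)=0$ for $J\in\mathcal P_e$.

Conditions 2 and 4 concern the prescribed answers, since no scheme can stop a Byzantine server from disclosing its own copy of the data.

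As in [12], the rate is $L/\sum_n H(A_n)$. The capacity $C_\rho$ is the supremum of the rates of schemes with $H(S)\le\rho L$. It is zero if there is no such scheme.

Write $\mathcal P\vee\mathcal P'=\{X\cup X':X\in\mathcal P,\ X'\in\mathcal P'\}$. The *joint pattern* and the *failure pattern* are

$$
\mathcal P_J=\mathcal P_c\cup\mathcal P_e,\qquad \mathcal P_f=\mathcal P_u\vee\mathcal P_b\vee\mathcal P_b .
$$

The restriction $\mathcal P|_R$ is the pattern on $R$ consisting of the members of $\mathcal P$ contained in $R$.

A pattern is *linear* if there are vectors $v_1,\dots,v_N$ over a finite field such that its members are exactly the sets $X$ for which $(v_n)_{n\in X}$ is linearly independent. In other words, it is the family of independent sets of a representable matroid.

If any $u$ servers may be silent and any $b$ Byzantine, then $\mathcal P_f$ consists of the sets of size at most $u+2b$. Vandermonde vectors show that it is linear. By taking direct sums, $\mathcal P_f$ is also linear when the servers are divided into sites and site $i$ has its own limits $u_i$ and $b_i$.

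## III. Main Results

For a pattern $\mathcal P$ that contains all singletons of its ground set, let $F(\mathcal P)$ be the value of

$$
\text{(LP1)}\qquad \max\ \sum_n y_n\quad\text{subject to}\quad y(X)\le1\ \ (X\in\mathcal P),\qquad y\ge0 .
$$

This value is $1$ if the ground set belongs to $\mathcal P$, and exceeds $1$ otherwise. Put

$$
F^*=F(\mathcal P_J\vee\mathcal P_f).
$$

When $F^*>1$, no set $\bar Z$ with $Z\in\mathcal P_f$ belongs to $\mathcal P_J$. In that case

$$
F_0:=\min_{Z\in\mathcal P_f}F(\mathcal P_J|_{\bar Z})>1 .
$$

**Theorem 1.** *If $F^*=1$, no scheme exists. If $F^*>1$ and at least one of $\mathcal P_f$ and $\mathcal P_J$ is linear, then*

$$
C_\rho=\begin{cases}1-\dfrac1{F^*},&\rho\ge\dfrac1{F^*-1},\\[2mm] 0,&\rho<\dfrac1{F_0-1}.\end{cases}\tag{2}
$$

*In particular, the linearity hypothesis holds for all collusion and eavesdropping patterns when any $u$ servers may be unresponsive and any $b$ may be Byzantine.*

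The proof is in Section IV. We show that the answer sizes of every scheme satisfy the constraints of a second linear program. Under the linearity hypothesis, every rational feasible point of that program is attained. Its optimal value is $F^*/(F^*-1)$.

**Remark 1.** Theorem 1 contains the following known capacities.

- Without failures, $\mathcal P_f=\{\emptyset\}$ is linear and $F_0=F^*=F(\mathcal P_J)$. Thus (2) becomes (1), including its randomness threshold.
- For thresholds with $\max(T,E)+u+2b<N$, we have $F^*=N/(\max(T,E)+u+2b)$. This gives the threshold SPIR capacities of [4], [5], [8].

**Remark 2.** The direct extension of [12] runs a threshold scheme on virtual servers and assigns $d_nL$ of them to server $n$. It needs

$$
d([N])-\max_{J\in\mathcal P_J}d(J)-z\ge1,\qquad z=\max_{Z\in\mathcal P_f}d(Z).\tag{3}
$$

This can be far from optimal. Take $m\ge2$ groups, the first with $m+1$ servers and each other with $2m$. Any $m-1$ groups may collude, and any $m$ servers may be silent.

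The program (LP2) below separates over the groups, and a group of size $g$ costs $g/(g-m)$. With enough randomness, the capacity is therefore $1/(3m-1)$.

Under (3), every group has weight at least $1+z$. The $m$ heaviest servers of the first group then give $z\ge\frac m{m+1}(1+z)$, so $z\ge m$. The rate is therefore at most $1/(m(m+1))$.

**Remark 3.** Under the linearity hypothesis and with unrestricted randomness, the proof determines the closure of the whole region of achievable answer sizes. It therefore also covers weighted costs, and costs that count only the servers that respond.

**Remark 4.** If $\mathcal P_c\subseteq\mathcal P_e$, the converse does not use condition 2. Theorem 1 then holds for PIR as well.

**Remark 5.** With failures, the two thresholds in (2) can differ, and Theorem 1 does not evaluate $C_\rho$ between them. Section IV-D does so for threshold joint patterns. Sections IV-E and IV-F treat patterns that are not linear.

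## IV. Proofs

The second program is

$$
\text{(LP2)}\qquad \min\ d([N])\quad\text{subject to}\quad d\big(\overline{J\cup Z}\big)\ge1\ \ (J\in\mathcal P_J,\ Z\in\mathcal P_f),\qquad d\ge0 .
$$

### A. Achievability

**Theorem 2.** *Let $d$ be a rational feasible point of (LP2). In each of the following cases there is a linear scheme in which server $n$ sends $d_nL$ symbols.*

*(a) $\mathcal P_f$ is linear. The scheme has $H(S)/L=d([N])-1-\max_{Z\in\mathcal P_f}d(Z)$.*

*(b) $\mathcal P_J$ is linear. The scheme has $H(S)/L=\max_{J\in\mathcal P_J}d(J)$.*

The proof and an example are in Appendix A. Layer $j$ consists of the $j$-th symbol of every answer that has one. In case (a) each layer has its own parity checks, and in case (b) each layer has its own noise. A set of servers with short answers thus pays only for the layers in which it takes part.

### B. Converse

Fix $\theta$. Call a value $\xi$ of $Q$ *admissible* if it has positive probability, and write $A_n^\xi=f_n(\xi_n,W,S)$.

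**Lemma 1.** *For any patterns, any scheme and any admissible $\xi$, the following hold.*

*(i) $A^\xi_J$ is independent of $W$ for every $J\in\mathcal P_J$.*

*(ii) $A^\xi_{\bar Z}$ determines $W_\theta$ for every $Z\in\mathcal P_f$.*

*(iii) For every $Z\in\mathcal P_f$ there are numbers $0\le x_n\le H(A_n^\xi)/L$, $n\in\bar Z$, such that*

$$
x(J)\le H(S)/L\quad\text{and}\quad x(\bar Z\setminus J)\ge1\qquad\text{for all }J\in\mathcal P_J|_{\bar Z}.
$$

**Theorem 3.** *For any patterns and any scheme, the vector $(H(A_n)/L)_n$ is feasible for (LP2). Moreover, $F^*>1$ and $H(S)\ge L/(F_0-1)$.*

Both statements are proved in Appendix B.

### C. Capacity

We now prove Theorem 1. The claim for $F^*=1$ and the second line of (2) follow from Theorem 3.

Let $d$ be feasible for (LP2), and let $t=\max\{d(X):X\in\mathcal P_J\vee\mathcal P_f\}$. Since $d\ne0$ and the pattern contains all singletons, $t>0$. The vector $d/t$ is feasible for (LP1), so $t\ge d([N])/F^*$. Hence

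$$
1\le d([N])-t\le d([N])\,(1-1/F^*).
$$

By Theorem 3, every rate is at most $1-1/F^*$. This bound holds for all patterns.

Conversely, let $y$ be a rational optimal point of (LP1) for $\mathcal P_J\vee\mathcal P_f$, and put $d=y/(F^*-1)$. Then $d$ is feasible for (LP2) and $d([N])=F^*/(F^*-1)$. Both $d([N])-1$ and $\max_J d(J)$ are at most $1/(F^*-1)$. Theorem 2 therefore gives the first line of (2). ∎

### D. Every amount of common randomness for threshold joint patterns

**Theorem 4.** *Let $\mathcal P_J$ consist of all sets of size at most $T$, and let $\mathcal P_u$ and $\mathcal P_b$ be arbitrary. Add the constraints $d_n\le\rho/T$, $n\in[N]$, to (LP2). If the resulting program is feasible, its value is $1/C_\rho$. Otherwise $C_\rho=0$.*

*Proof.* For rational $\rho$, achievability follows by applying Theorem 2(b) to a rational optimal point. The values of $\rho$ for which the program is feasible, if there are any, form a closed half-line with a rational endpoint. The optimal value is continuous there, so irrational $\rho$ follows by approximation from below.

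For the converse, take a scheme with $H(S)\le\rho L$. Since conditioning reduces entropy, some admissible $\xi$ has $\sum_nH(A_n^\xi)\le\sum_nH(A_n)$. It suffices to show that

$$
d_n=\min\{H(A_n^\xi)/L,\ \rho/T\}
$$

is feasible for (LP2).

Fix $Z\in\mathcal P_f$ and take $x$ from Lemma 1(iii). That statement forces $|\bar Z|>T$. Let $J_0$ consist of $T$ servers of $\bar Z$ with the largest $x_n$, and put $t=\min_{n\in J_0}x_n$. Then $Tt\le x(J_0)\le\rho$, so $d_n\ge\min(x_n,t)$ on $\bar Z$. For $|J|\le T$,

$$
d(\bar Z\setminus J)\ \ge\ \sum_{n\in\bar Z}\min(x_n,t)-Tt\ =\ x(\bar Z\setminus J_0)\ \ge\ 1 .\qquad∎
$$

For example, let $N=5$ and $T=1$. Suppose servers 1 and 2 never fail, while one of servers 3, 4, 5 may be Byzantine. The constraints of (LP2) are $d_1+d_2\ge1$ and $d_i+d_n\ge1$ for $i\le2<n$. For $\frac12\le\rho\le1$ an optimal point is $(\rho,\rho,1-\rho,1-\rho,1-\rho)$, and

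$$
C_\rho=\begin{cases}0,&\rho<1/2,\\ 1/(3-\rho),&1/2\le\rho\le1,\\ 1/2,&\rho\ge1.\end{cases}
$$

So the all-or-nothing dependence on $\rho$ in (1) can fail with a single Byzantine server.

### E. Failure patterns that are not matroids

Let $\mathcal F$ be a pattern on $[m]$, and let $r(X)$ be the largest size of a member of $\mathcal F$ contained in $X$. Recall that $\mathcal F$ is a matroid exactly when $r$ is submodular.

Add $2m$ *spare* servers and $m$ *reliable* servers, so that $N=4m$. Let $\mathcal F^+$ consist of the sets $Z$ that contain no reliable server and satisfy $Z\cap[m]\in\mathcal F$ and $|Z|\le m$.

**Theorem 5.** *Let $\mathcal P_u=\mathcal F^+$ and $\mathcal P_b=\mathcal P_e=\{\emptyset\}$. If $\mathcal F$ is linear, so is $\mathcal F^+$, and Theorem 1 applies to every collusion pattern. If $\mathcal F$ is not a matroid, some collusion pattern has $\sup_\rho C_\rho<1-1/F^*$.*

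*Proof.* For the first claim, represent $\mathcal F$ in dimension $m$. Give the spare servers generic vectors over a large extension field, and give the reliable servers the zero vector.

For the second claim, define

$$
\phi(X)=\min_{Z\in\mathcal F^+}|X\setminus Z|,\qquad \mathcal P_c=\{J:\phi(\bar J)\ge m\}.
$$

This pattern contains every set of size at most $2m$. Every member of $\mathcal P_c\vee\mathcal F^+$ has size at most $3m$. Conversely, a set of size $3m$ contains $m$ spare servers, so it is the union of a member of $\mathcal F^+$ and a set of size $2m$. Hence $F^*=4/3$, and the constraints of (LP2) say that every $m$ servers have weight at least $1$.

Suppose the rates of a sequence of schemes tend to $1/4$. We show that $\mathcal F$ is a matroid.

In each scheme choose an admissible $\xi$ with $\sum_nH(A^\xi_n)\le\sum_nH(A_n)$. Multiply all joint entropies of $(W_\theta,A^\xi_1,\dots,A^\xi_N)$ by $m/L$ and pass to a convergent subsequence. We write $H$ for the limit and drop $\xi$. The limit satisfies the Shannon inequalities, and $H(W_\theta)=m$.

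By Lemma 1(iii), any $m$ of the $4m$ numbers $H(A_n)$ sum to at least $m$. Their total is at most $4m$, so $H(A_n)=1$ for all $n$.

Let $\psi(X)=H(W_\theta\mid A_{\bar X})$. Adding one server to $X$ raises $\psi$ by at most $1$. By Lemma 1, $\psi$ vanishes on $\mathcal F^+$, and $\psi(X)=m$ whenever $\phi(X)\ge m$. The first fact gives $\psi\le\phi$. For $X\subseteq[m]$, adding $m-\phi(X)$ reliable servers raises $\phi$ to $m$, so the second fact gives $\psi(X)\ge\phi(X)$. Thus

$$
\psi(X)=\phi(X)=|X|-r(X)\qquad(X\subseteq[m]).
$$

Take a set $P$ of $m$ spare servers, and let $Y=\overline{[m]\cup P}$. Then

$$
I(W_\theta;A_{[m]}\mid A_Y)=\psi([m]\cup P)-\psi(P)=m\ge H(A_{[m]}),
$$

so $H(A_{[m]}\mid W_\theta,A_Y)=0$. For $X\subseteq[m]$ we have $Y\subseteq\bar X$, and therefore

$$
H(A_{[N]})-H(A_{\bar X})=H(A_X,W_\theta\mid A_{\bar X})=\psi(X)=|X|-r(X).
$$

The left side is supermodular in $X$. Hence $r$ is submodular. ∎

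### F. Arbitrary patterns and secret sharing

A *secret sharing scheme* for $(\mathcal P_J,\mathcal P_f)$ is a map $\sigma:\mathcal W\times\mathcal S\to\prod_n\mathcal A_n$ with two properties.

- For $J\in\mathcal P_J$ and uniform $S$, the law of $\sigma_J(w,S)$ does not depend on $w$.
- For $Z\in\mathcal P_f$, the value $\sigma_{\bar Z}(w,s)$ determines $w$.

Its rate is $L$ divided by the sum of the share entropies under a uniform secret.

**Theorem 6.** *Let the four patterns be arbitrary. An SPIR scheme with alphabets $\mathcal W,\mathcal S,\mathcal A_1,\dots,\mathcal A_N$ and rate at least $R$ exists if and only if a secret sharing scheme for $(\mathcal P_J,\mathcal P_f)$ with the same alphabets and rate at least $R$ exists.*

*Proof.* The forward direction follows [8]. Take $\theta=1$, and fix an admissible query and values of $W_2,\dots,W_K$. By Lemma 1(i) and (ii), the answers are shares of $W_1$. For some choice of the fixed values, the sum of their entropies is at most $\sum_nH(A_n)$.

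Conversely, let $\sigma$ be given. For each possible database $\mathbf w\in\mathcal W^K$, the user draws an independent uniform permutation $\pi_{\mathbf w}$ of $\mathcal S$. Server $n$ receives the table

$$
Q_n(\mathbf w,s)=\sigma_n\big(w_\theta,\pi_{\mathbf w}(s)\big),\qquad \mathbf w\in\mathcal W^K,\ s\in\mathcal S,
$$

and returns the entry $Q_n(W,S)$.

Given the permutations and $W=\mathbf w$, the answer vector has the law of $\sigma(w_\theta,S)$. This gives conditions 2 and 4, and shows that the rate is unchanged.

Two share vectors that explain the same received word agree outside a set $U\cup B\cup B'\in\mathcal P_f$. They therefore carry the same secret, which gives condition 1.

Finally, let $J\in\mathcal P_c$. For each $\mathbf w$, the row $(Q_J(\mathbf w,s))_{s\in\mathcal S}$ is a uniformly random ordering of the multiset $\{\sigma_J(w_\theta,s):s\in\mathcal S\}$. By secrecy, this multiset does not depend on $w_\theta$. The rows are independent, so condition 3 holds. ∎

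Thus, for all patterns and every $\rho$, the capacity is independent of $K\ge2$ and depends on the patterns only through $\mathcal P_J$ and $\mathcal P_f$. The interchangeability of collusion and eavesdropping observed in [12] holds even for fixed alphabets. The queries in this construction are very long.

As an example, let $N=4$, $\mathcal P_c=\{\{1,3\},\{1,4\},\{2,4\}\}$ and $\mathcal P_u=\{\{1,2\},\{1,4\},\{3,4\}\}$, with the other two patterns trivial. This is perfect secret sharing with minimal authorized sets $\{1,2\},\{2,3\},\{3,4\}$. Every share has entropy at least $L$, and by [18] the entropies of shares 2 and 3 sum to at least $3L$. The shares $s_1,\ w+s_1,\ (s_1,s_2),\ w+s_2$ meet these bounds. With enough randomness the capacity is $1/5$, whereas $1-1/F^*=1/4$.

## V. Conclusions

With enough common randomness, the one-round zero-error SPIR capacity under arbitrary collusion and eavesdropping patterns is still given by a linear program when $u$ servers are silent and $b$ are Byzantine. The same holds whenever the failure pattern or the joint pattern is linear. For general patterns the problem is exactly a secret sharing problem.

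Two questions remain open. One is an explicit formula between the two thresholds in (2) for general joint patterns. The other is to decide which non-representable matroids satisfy (2).

## Appendix A: Proof of Theorem 2

### A. An illustrative example

Take the five-server example of [12], in which

$$
\mathcal P_J=\{\{1,2,3\},\{1,4\},\{2,4\},\{3,4\},\{5\}\},
$$

and let any one server be silent. The constraints of (LP2) include $d_4,d_5\ge1$ and $d_i+d_j\ge1$ for distinct $i,j\le3$. The rate is therefore at most $2/7$.

Let $L=2$ and $q=5$. Every server sends a symbol $c_n$, and servers 4 and 5 send second symbols $c_4',c_5'$. Each layer has one parity check:

$$
c_1+c_2+c_3+c_4+c_5=0,\qquad c_4'+c_5'=0 .
$$

Any one missing answer can thus be restored. With distinct $\alpha_1,\dots,\alpha_5\in\mathbb F_5$, the message carried by a codeword is

$$
Gc=\Big(\sum_n\alpha_nc_n,\ \ \sum_n\alpha_n^2c_n+c_4'\Big).
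$$

Every message is carried by a codeword supported on $\{4,5\}$. By the Vandermonde determinant, the same holds for any three servers. So for each $J\in\mathcal P_J$, the message can be changed at will without changing the symbols at $J$. The next subsection turns these properties into an SPIR scheme of rate $2/7$.

### B. From a code to a scheme

Choose $L$ so that all $\ell_n=d_nL$ are integers. Let $V=\bigoplus_n\mathbb F_q^{\ell_n}$, where block $n$ belongs to server $n$. For a subspace $\mathcal C\subseteq V$, let $\mathcal C[X]$ be its subspace of vectors supported on the blocks in $X$.

Suppose a linear map $G:\mathcal C\to\mathbb F_q^L$ satisfies

$$
G(\mathcal C[\bar J])=\mathbb F_q^L\qquad(J\in\mathcal P_J),\tag{4}
$$

$$
G(\mathcal C[Z])=\{0\}\qquad(Z\in\mathcal P_f).\tag{5}
$$

By (4), any two fibers of $G$ differ by a translation that vanishes on $J$. Hence, for $J\in\mathcal P_J$, the restriction to $J$ of a uniform element of a fiber has the same law for every fiber.

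For $k\in[K]$ and $i\in[L]$, the user independently draws a uniform $c^{k,i}\in\mathcal C$ subject to

$$
Gc^{k,i}=\begin{cases}e_i,&k=\theta,\\0,&k\ne\theta,\end{cases}
$$

where $e_i$ is the $i$-th unit vector. Server $n$ receives block $n$ of each $c^{k,i}$. The seed $S$ is uniform on $\ker G$, and server $n$ returns block $n$ of

$$
A=\sum_{k,i}W_{k,i}\,c^{k,i}+S .
$$

The observation about fibers gives condition 3. Given $(Q,W)$, the vector $A$ is uniform on $G^{-1}(W_\theta)$. This gives condition 2 and, by the same observation, condition 4.

To decode, the user finds any $c\in\mathcal C$ that agrees with the received word outside $U\cup B'$ for some $B'\in\mathcal P_b$, and outputs $Gc$. The vector $A$ is one candidate. Every candidate satisfies $c-A\in\mathcal C[U\cup B\cup B']$, so $Gc=W_\theta$ by (5).

The scheme has $H(S)=\dim\mathcal C-L$. It remains to construct $\mathcal C$ and $G$.

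### C. The layered codes

Let $v_1,\dots,v_N$ represent the linear pattern $\mathcal P$, which is $\mathcal P_f$ in case (a) and $\mathcal P_J$ in case (b). Let $r(X)$ be the rank of $(v_n)_{n\in X}$. After extending the field, we may assume $q>2^N$.

Define the layers $\Lambda_j=\{n:\ell_n\ge j\}$ for $j\ge1$. The coordinates of $V$ are then $c_{n,j}$ with $n\in\Lambda_j$. For $X\subseteq[N]$ put

$$
\nu(X)=\sum_j\big(|X\cap\Lambda_j|-r(X\cap\Lambda_j)\big).
$$

We claim that

$$
\nu(X)=\min_{Y\in\mathcal P}\ell(X\setminus Y).\tag{6}
$$

Indeed, every $Y\in\mathcal P$ satisfies $\ell(X\cap Y)=\sum_j|X\cap Y\cap\Lambda_j|\le\sum_jr(X\cap\Lambda_j)$. The sets $X\cap\Lambda_j$ are nested. Choose a basis of the smallest one and extend it successively to bases of the larger ones. The resulting $Y$ gives equality in every layer, which proves (6).

We also use a standard count. If $m\ge L$, a uniformly random $L\times m$ matrix has rank below $L$ with probability at most

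$$
\frac{q^L-1}{q-1}\,q^{-m}<\frac1{q-1}\le2^{-N}.\tag{7}
$$

**Case (a): $\mathcal P=\mathcal P_f$.** Let

$$
\mathcal C=\Big\{c\in V:\ \sum_{n\in\Lambda_j}c_{n,j}v_n=0\ \text{ for every }j\Big\}.
$$

The checks on different layers involve disjoint coordinates, so $\dim\mathcal C[X]=\nu(X)$. By (6), $\mathcal C[Z]=\{0\}$ for $Z\in\mathcal P_f$. Hence (5) holds for every $G$.

By (6) and the constraints of (LP2), for $J\in\mathcal P_J$,

$$
\dim\mathcal C[\bar J]=\min_{Z\in\mathcal P_f}\ell\big(\overline{J\cup Z}\big)\ge L .
$$

Choose $G$ uniformly among the linear maps $\mathcal C\to\mathbb F_q^L$. By (7) and a union bound over at most $2^N$ sets $J$, some $G$ satisfies (4). Finally,

$$
H(S)=\nu([N])-L=\ell([N])-\max_{Z\in\mathcal P_f}\ell(Z)-L .
$$

**Case (b): $\mathcal P=\mathcal P_J$.** Let $\mathcal N\subseteq V$ consist of the vectors with $c_{n,j}=\langle s_j,v_n\rangle$, where each layer has its own arbitrary vector $s_j$. Write $V_X$ and $\mathcal N_X$ for the projections onto the blocks in $X$. Then $\mathcal N_X$ has codimension $\nu(X)$ in $V_X$.

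By (6) and the constraints of (LP2), $\nu(\bar Z)\ge L$ for every $Z\in\mathcal P_f$. By (7) and a union bound, there is a linear map $M:\mathbb F_q^L\to V$ for which every induced map

$$
\mathbb F_q^L\longrightarrow V_{\bar Z}/\mathcal N_{\bar Z},\qquad Z\in\mathcal P_f,
$$

is injective. Taking $Z=\emptyset$ shows that $M$ is injective and that $\operatorname{im}M\cap\mathcal N=\{0\}$. Define

$$
\mathcal C=\operatorname{im}M\oplus\mathcal N,\qquad G(Mw+\eta)=w\quad(\eta\in\mathcal N).
$$

If $Mw+\eta$ vanishes on $\bar Z$, injectivity gives $w=0$. This proves (5).

For $J\in\mathcal P_J$ we have $\nu(J)=0$, so $\mathcal N_J=V_J$. For every $w$, some $\eta\in\mathcal N$ therefore makes $Mw+\eta$ vanish on $J$. This proves (4). Finally,

$$
H(S)=\dim\mathcal N=\ell([N])-\nu([N])=\max_{J\in\mathcal P_J}\ell(J).\qquad∎
$$

## Appendix B: Proofs of Lemma 1 and Theorem 3

Parts (i) and (ii) of Lemma 1 adapt standard arguments from [5], [8], [12].

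*Proof of (i).* For $J\in\mathcal P_e$, condition 4 gives $I(W;A_J\mid Q_J=\xi_J)=0$. Since $Q$ is independent of $(W,S)$, this is the claim.

Now let $J\in\mathcal P_c$. By conditions 1 and 2, the pair $(W_\theta,A^\xi_{[N]})$ is independent of the other messages. So the law of $A^\xi_J$ given $W=\mathbf w$ depends only on $w_\theta$.

Take $\theta'\ne\theta$. By condition 3, some $\xi'$ admissible for $\theta'$ has $\xi'_J=\xi_J$. Then $A_J^{\xi'}=A_J^\xi$, so the same law depends only on $w_{\theta'}$. It is therefore constant.

*Proof of (ii).* Let $Z=U\cup B\cup B'$ with $U\in\mathcal P_u$ and $B,B'\in\mathcal P_b$. Suppose $(\mathbf w,s)$ and $(\mathbf w',s')$ give answer vectors $a$ and $a'$ that agree on $\bar Z$.

Consider the word that is erased on $U$, equals $a'$ on $B\setminus U$, and equals $a$ elsewhere. It can arise from $a$ with Byzantine set $B$, and from $a'$ with Byzantine set $B'$. Condition 1 forces $w_\theta=w'_\theta$.

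*Proof of (iii).* Drop the superscript $\xi$, and for $n\in\bar Z$ set

$$
x_n=H\big(A_n\mid A_{\bar Z\cap[n-1]}\big)/L .
$$

Then $0\le x_n\le H(A_n)/L$ and $L\,x(\bar Z)=H(A_{\bar Z})$. For $J\in\mathcal P_J|_{\bar Z}$, the chain rule and (i) give

$$
L\,x(J)\le H(A_J)=H(A_J\mid W)\le H(S).
$$

Using (ii) and then (i),

$$
L\,x(\bar Z\setminus J)\ge H(A_{\bar Z})-H(A_J)\ge H(W_\theta\mid A_J)=L .\qquad∎
$$

*Proof of Theorem 3.* Let $J\in\mathcal P_J$ and $Z\in\mathcal P_f$. Applying Lemma 1(iii) to $J\setminus Z$ gives

$$
\sum_{n\notin J\cup Z}H(A_n^\xi)\ge L
$$

for every admissible $\xi$. Averaging over $\xi$ and using $H(A_n\mid Q)\le H(A_n)$ proves feasibility for (LP2). In particular, $J\cup Z\ne[N]$ for all $J$ and $Z$, so $F^*>1$.

Choose $Z$ attaining $F_0$, and take $x$ from Lemma 1(iii). Let $t=\max\{x(J):J\in\mathcal P_J|_{\bar Z}\}$. Then $0<t\le H(S)/L$, and $x/t$ is feasible for (LP1) with the pattern $\mathcal P_J|_{\bar Z}$. Hence

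$$
1\le x(\bar Z)-t\le(F_0-1)\,t\le(F_0-1)\,H(S)/L .\qquad∎
$$
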